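\documentclass{article}
\usepackage{amsmath,amssymb,fullpage,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}

\begin{document}
\title{Streaming Distillation: The Memory Cost of Learning\\ Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much memory is needed to learn to predict a linear dynamical system, given that its optimal predictor is a small recurrence? We determine the answer up to logarithmic factors for Gaussian systems of bounded gain with scalar input and output, without assuming a spectral gap. Suppose that the Kalman predictor has $d$ poles, with arguments in $[-\beta,\beta]$. Then the minimax regret of an $M$-bit learner over $T$ steps is $\widetilde\Theta(d\sqrt{\beta T/M})$, for $M$ between $d$ and $\beta T$ up to logarithmic factors. The lower bound holds for arbitrary learners. It shows that polylogarithmic regret on two-state systems requires nearly enough memory to store the whole trajectory. The upper bound learns over a fixed dictionary of temporal filters and distills them into recurrences during training, one batch at a time. We also obtain the tight tradeoff between error, samples, memory and passes for offline training.
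\end{abstract}

\section{Introduction}

A linear dynamical system (LDS) with $d$ states and Gaussian noise is optimally predicted by a recurrence with $d$ states, the Kalman filter. Prediction therefore takes little memory once the system is known. Learning is a different matter. When the poles approach the unit circle, regression on past observations needs a window that grows polynomially with the horizon $T$.

For real poles, a few spectral filters summarize that window, and those filters can be replaced by short recurrences. For complex poles, Rashidinejad, Jiao and Russell \cite{slip} proved that $\Omega(T)$ fixed filters are needed even for two states, and suggested that this reflects an inherent difficulty. Their bound does not cover learners that move their poles, such as a recurrent network trained online. It leaves open whether the difficulty is real:
\emph{can a compact linear predictor be learned in compact memory, and if not, how does regret depend on memory?}

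We show that the minimax regret with $M$ bits is $\widetilde\Theta(d\sqrt{\beta T/M})$, where $\beta$ bounds the arguments of the poles. Compact memory is thus enough for regret of order $\sqrt T$, and for unrestricted poles it is not enough for less.

Our starting point is the spectral distillation pipeline of Galanti, Shah, Fortgang and Hazan \cite{source}. They fit a convex model over fixed convolutional features and afterwards realize those features by geometric recurrences, which makes the deployed model small. We move the second stage inside the first, which makes training small as well. The learner works over a dictionary much larger than its memory, but it holds only its current predictor and one batch of candidate filters, all in recurrent form. The lower bound shows that this scan of the dictionary cannot be avoided.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A learner for every memory budget.} With $M\ge d\ln^8T$ bits, our algorithm satisfies
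\[
\Reg_T\le \tO\Big(d+d\sqrt{\beta T/M}\Big).
\]
For unrestricted poles this gives regret $\tO(\sqrt{dT})$ in $\tO(d)$ bits. No spectral gap, diagonalizability or observability is assumed.

\item \textbf{A matching lower bound for all learners.} Every $M$-bit learner has regret $\tOm(d\sqrt{\beta T/M})$, whatever its architecture or running time. This holds even without process noise and with the input sequence stored for free.

\item \textbf{A separation between training size and model size.} With $q$ passes over $T$ samples, the optimal excess risk is $\widetilde\Theta(d\sqrt{\beta/(qTM)})$ in the memory-limited range. Training in large memory and deploying a small LDS can therefore beat every small-memory streaming trainer by a polynomial factor.
\end{itemize}

\subsection{Related Work}

\paragraph{Online Kalman prediction.}
Least squares on a lookback window has polylogarithmic regret when the Kalman filter forgets quickly \cite{tsiamis,ghai}. The window and the regret both grow as the spectral gap closes. SLIP \cite{slip} removes the gap assumption for real closed-loop eigenvalues, and its width bound is the closest earlier obstruction to ours. On our class, truncation to $M$ lags gives a cumulative bias bound of only $O(dT/M)$, which is nearly linear when $M$ is small.

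\paragraph{Spectral filtering and distillation.}
Spectral filtering is due to Hazan, Singh and Zhang \cite{hsz}, and its conversion to recurrent form is developed in \cite{spectralds,source}. Marsden and Hazan \cite{marsden} obtain polylogarithmic total prediction error for a class of systems with complex spectra, which is possible only without persistent noise. Ran-Milo, Assos and Hazan \cite{ranmilo} make memory efficiency an explicit goal of online LDS prediction. We know of no earlier memory--regret lower bound for LDS prediction that applies to arbitrary learners, and of no tight tradeoff.

\paragraph{Learning with bounded memory.}
Square-root tradeoffs are known for prediction with expert advice \cite{srinivas,peng}, and memory bounds are known for sparse regression \cite{steinhardt}. There the difficulty comes from the dimension of each example. Here the observations are scalars and the state can have dimension two. Our lower bound is a reduction to the hide-and-seek problem of Shamir \cite{shamir}. Lemma~\ref{lem:hide} is a form of the bounds in \cite{shamir,braverman}, which we reprove for completeness.

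\paragraph{Sparse approximation.}
Our dictionary is a Cauchy wavelet frame, truncated in the manner of \cite{dgm}. The connection between rational functions and sparse expansions goes back to Peller \cite{peller} and was used for system identification in \cite{atomic}. The optimizer is iterative hard thresholding \cite{iht}, with the enlarged support of \cite{jtk}.

\section{Background}

Throughout, $T$ exceeds an absolute constant. The symbols $\tO,\tOm,\widetilde\Theta$ hide only absolute constants and fixed powers of $\ln T$.

\subsection{Kalman predictors as convolutions}

We consider the stationary process
\begin{equation}
x_{t+1}=Ax_t+Bu_t+E\xi_t,\qquad y_t=Cx_t+w_t,\qquad t\in\mathbb Z .
\end{equation}
The scalars $u_t,w_t$ and the vectors $\xi_t$ are independent standard Gaussians. The spectral radius of $A$ is below one but may be arbitrarily close to it. The learner observes $v_t=(u_t,y_t)$ for $t=1,\dots,T$.

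The Kalman predictor $y_t^\star=\E[y_t\mid v_{t-1},v_{t-2},\dots]$ has the form
\[
\hat x_{t+1}=(A-LC)\hat x_t+Bu_t+Ly_t,\qquad y_t^\star=C\hat x_t ,
\]
where the eigenvalues $\lambda_i$ of $A-LC$ lie in the open unit disc \cite{anderson}. We call them the \emph{poles}. If $E=0$, then $L=0$.

For $\beta\in[0,\pi]$, let $\cS(d,\beta)$ be the class of systems with at most $d$ states whose nonzero poles satisfy $|\arg\lambda_i|\le\beta$ and whose gains satisfy
\begin{equation}\label{eq:gain}
|C(I-zA)^{-1}B|\le1,\qquad \|C(I-zA)^{-1}E\|\le1\qquad(|z|=1).
\end{equation}

A \emph{filter} is a square-summable sequence $g=(g(\tau))_{\tau\ge1}$ in $\R^2$, with $\ell_2$ norm $\|g\|$. It acts by $(g*v)_t=\sum_{\tau\ge1}g(\tau)\cdot v_{t-\tau}$. Write $y^\star=g_\star*v$, and let $\Sigma$ be the covariance operator of $(v_{t-1},v_{t-2},\dots)$. For all filters $g,\phi$,
\begin{equation}\label{eq:normal}
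\E\big[(y_t-(g*v)_t)\,(\phi*v)_t\big]=\langle\phi,\Sigma(g_\star-g)\rangle .
\end{equation}

We record three consequences of \eqref{eq:gain}. First, the spectral density of $v$ has trace at most $4$ and determinant at least $1$. Its eigenvalues lie in $[1/4,4]$, so
\begin{equation}\label{eq:cond}
\tfrac14I\preceq\Sigma\preceq4I .
\end{equation}
Second, $y-y^\star$ is white with variance at most $\E y_t^2\le3$. The transfer functions $\hat g_u,\hat g_y$ of the two channels of $g_\star$ therefore satisfy $|\hat g_u|^2+|1-\hat g_y|^2\le12$ on the unit circle. Both are bounded by $5$ on the closed disc, and $\|g_\star\|^2\le11$. Third, the Hankel matrix of each channel has rank at most $d$ and operator norm at most $5$. Its squared Frobenius norm is then at most $25d$, which gives
\begin{equation}\label{eq:tail}
\sum_{\tau\ge1}\tau\,\|g_\star(\tau)\|^2\le50d .
\end{equation}

\subsection{Learners with bounded memory}

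An \emph{$M$-bit learner} holds a state in $\{0,1\}^M$. At time $t$ it computes a prediction $\hat y_t$ from its state, observes $v_t$, and computes a new state. Both maps are arbitrary measurable functions, and may depend on $t$ and on a random seed that is not charged to memory. Its regret is
\[
\Reg_T=\sum_{t=1}^T\E\big[(y_t-\hat y_t)^2-(y_t-y^\star_t)^2\big]
=\sum_{t=1}^T\E(\hat y_t-y_t^\star)^2 .
\]
One could instead compare with the Kalman filter started at time $1$. That filter is at least as good as $g_\star$ truncated to the available lags. By \eqref{eq:cond} and \eqref{eq:tail}, the regret changes by at most $200d$, and our theorems are unaffected.

\subsection{A spectral dictionary}

Set $p=\lceil40\log_2T\rceil$ and fix an integer resolution $N\le T$. The \emph{rates} are the numbers $a=e^{j/(2p)}$, $j\in\mathbb Z$, that lie in $[1/N,8p]$. There are at most $p^2/10$ of them. Each rate has a window and a length,
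\[
\psi_a(\tau)=\frac{(2a\tau)^pe^{-a\tau}}{\sqrt{(2p)!}},\qquad P_a=\lceil8p/a\rceil\le\Lambda:=8pN .
\]
Note that $aP_a\le16p$. For each frequency $\omega\in(2\pi/P_a)\mathbb Z\cap(-\pi,\pi]$ we form four \emph{atoms}, by placing one of
\[
P_a^{-1/2}\psi_a(\tau)\cos(\omega\tau)\,\mathbf 1\{\tau\le P_a\},\qquad
P_a^{-1/2}\psi_a(\tau)\sin(\omega\tau)\,\mathbf 1\{\tau\le P_a\}
\]
on one of the two channels. There are $O(p^2N)$ atoms in all.

The dictionary $\cD_N$ consists of the atoms with $|\omega|\le\beta+100da$. Counting frequencies, and using the smallest rate for the lower bound,
\begin{equation}\label{eq:size}
\beta N\le|\cD_N|\le O(\beta p^2N+dp^3).
\end{equation}
We write $\Phi g=(\langle\phi,g\rangle)_{\phi\in\cD_N}$. A coefficient vector $c$ represents the filter $\Phi^\top c$.

\subsection{From atoms to recurrences}

Each atom is a truncated derivative of a geometric response, so its distillation has a closed form. Let $\alpha=e^{-a+i\omega}$ and let $v'_t$ be the atom's channel of $v_t$. Starting from zero, run
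\begin{equation}\label{eq:rec}
z^{(l)}_{t+1}=\alpha\Big(v'_t+\sum_{j=0}^{l}\binom lj z_t^{(j)}\Big),\qquad l=0,\dots,p .
\end{equation}
By the binomial theorem, $z_t^{(l)}=\sum_{\tau\ge1}\tau^l\alpha^\tau v'_{t-\tau}$, summed over the samples seen since the start. The \emph{output} is the real or imaginary part of $(2a)^pz_t^{(p)}/\sqrt{(2p)!\,P_a}$. After a warm-up of $\Lambda$ steps, it equals $(\phi*v)_t$ up to an error exponentially small in $p$.

\section{The Memory--Regret Tradeoff}

Algorithm~\ref{alg} evaluates every convolution by \eqref{eq:rec}, in fixed-point arithmetic with $O(p^2)$ bits per number. Observations and predictions are clipped to $[-T,T]$.

\begin{algorithm}[ht]
\caption{Streaming Distillation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T,d,\beta,M$. Set $s=40dp^3$, $k=1025s$ and $m=\lfloor M/p^4\rfloor$.
\STATE At every step, predict with the most recently deployed LDS (initially, predict $0$).
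\FOR{epoch $N=1,2,4,\dots$}
\STATE Set $\Lambda=8pN$, $n=p^4\Lambda$, $c=0$. Split $\cD_N$, in a fixed order, into $J=\lceil|\cD_N|/m\rceil$ batches of at most $m$ atoms.
\FOR{round $1,\dots,p$}
\STATE Let $g=\Phi^\top c$. Draw an offset $o$ uniformly from $\{0,\dots,J-1\}$.
\FOR{slot $i=0,\dots,J-1$}
\STATE \textbf{Distill.} Start the recurrences of the atoms in $\operatorname{supp}c$ and in batch $(i+o)\bmod J$. Run them for $\Lambda$ steps.
\STATE \textbf{Measure.} Over the interval $I$ of the next $n$ steps, compute for each $\phi$ in the batch
\[
b_\phi=\langle\phi,g\rangle+\frac1{4n}\sum_{t\in I}\big(y_t-(g*v)_t\big)(\phi*v)_t .
\]
\STATE \textbf{Prune.} Keep the $k$ entries $b_\phi$ of largest magnitude seen in this round, and release the slot's recurrences.
\ENDFOR
\STATE Replace $c$ by the kept entries, clipped to $[-4,4]$.
\ENDFOR
\STATE \textbf{Deploy.} Run the recurrences of $\operatorname{supp}c$ for $\Lambda$ steps, then deploy them with readout $c$.
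\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:up}
Let $M\ge d\ln^8T$. Algorithm~\ref{alg} uses at most $M$ bits and $\tO(M)$ amortized time per step. On every system in $\cS(d,\beta)$,
\[
\Reg_T\le\tO\Big(d+d\sqrt{\beta T/M}\Big).
\]
Every predictor that it deploys is an LDS with $\tO(d)$ states.
\end{theorem}

The first term is the statistical cost of estimating $\tO(d)$ coefficients. The second is the cost of locating them. Resolution $N$ gives error $\tO(d/N)$ per step. Reaching it takes about $\beta N/M$ batches of about $N$ steps each, so the resolution available at time $t$ is about $\sqrt{tM/\beta}$.

\begin{theorem}[Lower bound]\label{thm:low}
Let $2\le d\le M\le\beta T/\ln^{60}T$. Every $M$-bit learner has
\[
\Reg_T\ge\tOm\Big(d\sqrt{\beta T/M}\Big)
\]
on some system in $\cS(d,\beta)$ with $E=0$, even if it can read the entire input sequence for free. For $\beta=\pi$, the same bound also holds on some system with $B=0$.
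\end{theorem}

The two cases are the input-driven setting of spectral filtering and the input-free setting of SLIP. In both, polylogarithmic regret on $\cS(2,\pi)$ requires $T/\mathrm{polylog}\,T$ bits. In contrast, when $\beta\le1/T$, Theorem~\ref{thm:up} gives regret $\tO(d)$ in $\tO(d)$ bits.

The tradeoff also governs offline training. A \emph{$q$-pass trainer} reads $v_1,\dots,v_T$ in order, at most $q$ times, using $M$ bits. It outputs a filter $g$ determined by its final state and its seed. Its \emph{risk} is $\E\langle g-g_\star,\Sigma(g-g_\star)\rangle$, the excess one-step loss on an independent trajectory.

\begin{theorem}[Multiple passes]\label{thm:pass}
If $M\ge d\ln^8T$, some $q$-pass trainer outputs an LDS with $\tO(d)$ states whose risk on $\cS(d,\beta)$ is
\[
\tO\Big(\frac dT+d\sqrt{\frac{\beta}{qTM}}\Big).
\]
If $2\le d\le M$ and $qM\le\beta T/\ln^{60}T$, every $q$-pass trainer has risk $\tOm\big(d\sqrt{\beta/(qTM)}\big)$ on some system in $\cS(d,\beta)$.
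\end{theorem}

For example, consider training a small recurrent model on $\cS(2,\pi)$ with polylogarithmic memory, data buffers included, and polylogarithmically many passes. Its worst-case risk is $\tOm(T^{-1/2})$ under any optimizer. Training in $\tO(T)$ bits gives an LDS of polylogarithmic size with risk $\tO(T^{-1})$. The three theorems are proved in Appendices~\ref{app:up}, \ref{app:low} and~\ref{app:pass}.

\section{Conclusion}

The memory needed to learn a linear predictor depends on the range of frequencies that its poles may occupy, and it can far exceed the size of the predictor. Convex learning with distillation inside the training loop uses the available memory optimally, up to logarithmic factors, jointly in the order, the horizon and the angular range.

Some questions are left open. The logarithmic factors are large, and we have not optimized them. The lower bounds carry over to every larger class, but the upper bounds use bounded gain, scalar channels and Gaussian inputs. We do not know whether the same rate holds with logarithmic dependence on the gain, or for adversarial sequences.

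\appendix

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

Steps 1 and 2 show that $g_\star$ is sparse in the dictionary, and Step 3 bounds the cost of distillation. Step 4 isolates a good event for the data. On that event, Step 5 shows that each round contracts the error. Step 6 sums over the epochs.

\paragraph{Step 1: The atoms form an almost tight frame.}
Put $x=a\tau$. Since $(2p)!\ge(2p/e)^{2p}$, we have $\psi_a(\tau)\le(ex/p)^pe^{-x}$. Hence
\begin{equation}\label{eq:window}
\psi_a(\tau)\le x\,4^{-p}\quad(x\le1),\qquad \psi_a(\tau)\le e^{-x/2}\quad(x\ge8p).
\end{equation}
In particular,
\begin{equation}\label{eq:trunc}
\sum_{\tau>P_a}\psi_a(\tau)\le2Ne^{-4p}\le2^{-p}.
\end{equation}
Let $\Phi_0$ be the analogue of $\Phi$ for all atoms, with no restriction on $\omega$. Summing over $\omega$ shows that $\Phi_0^\top\Phi_0$ is diagonal. It multiplies lag $\tau$ by
\[
\chi(\tau)=\sum_{\text{rates }a}\psi_a(\tau)^2\,\mathbf 1\{\tau\le P_a\}.
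\]
Poisson summation in the variable $\ln a$ gives, for the complete sum over $a=e^{j/(2p)}$,
\[
\sum_{j\in\mathbb Z}\psi_a(\tau)^2=\sum_{\nu\in\mathbb Z}(2\tau)^{4\pi ip\nu}\,\frac{\Gamma(2p-4\pi ip\nu)}{\Gamma(2p)} .
\]
The term $\nu=0$ equals $1$. For the others, use $|\Gamma(b+iy)/\Gamma(b)|^2=\prod_{l\ge0}(1+y^2/(b+l)^2)^{-1}$ and keep the first $2p$ factors. Term $\nu$ then has modulus at most $(1+\pi^2\nu^2)^{-p}$.

If $\tau\le N$, each term of the complete sum that is missing from $\chi(\tau)$ has $x<1$ or $x>8p$. By \eqref{eq:window}, these terms total at most $(p+1)16^{-p}+2e^{-8p}$. Therefore
\begin{equation}\label{eq:frame}
0\le\chi(\tau)\le1+2^{-p}\ \text{ for all }\tau,\qquad|\chi(\tau)-1|\le2^{-p}\ \text{ for }\tau\le N .
\end{equation}
In particular, $\|\Phi\|\le\|\Phi_0\|\le1+2^{-p}$.

\paragraph{Step 2: The Kalman predictor is sparse.}
We construct $c_\star\in[-4,4]^{\cD_N}$ with at most $s$ nonzero entries such that
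\begin{equation}\label{eq:sparse}
\|\Phi g_\star-c_\star\|\le T^{-10},\qquad\|\Phi^\top c_\star-g_\star\|\le8\sqrt{d/N}.
\end{equation}
Let $\hat g(z)=\sum_\tau g(\tau)z^\tau$ be the transfer function of either channel of $g_\star$. It is a polynomial divided by $\prod_i(1-\lambda_iz)$, and the degree of that polynomial is at most the number of poles. Define
\[
\cB(z)=\prod_i\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad
G(\zeta)=\hat g(e^{-\zeta}),\qquad F(\zeta)=\max\{0,\ln|\cB(e^{-\zeta})|\}.
\]
The function $\hat g/\cB$ is analytic on $|z|\ge1$, including infinity, and is bounded by $5$ on the circle. The maximum principle gives $|G|\le5e^F$ everywhere.

Call $(a,\omega)$ \emph{quiet} if $F\le4$ on the closed disc of radius $4a$ about $a+i\omega$. For a quiet pair, $G$ has no singularity in that disc, and Cauchy's estimate gives
\begin{equation}\label{eq:quiet}
\Big|\sum_{\tau\ge1}g(\tau)\psi_a(\tau)e^{-i\omega\tau}\Big|
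=\frac{(2a)^p\,|G^{(p)}(a+i\omega)|}{\sqrt{(2p)!}}
\le\frac{5e^4\,p!}{2^p\sqrt{(2p)!}}\le5e^42^{-p}.
\end{equation}

\emph{Few pairs are not quiet.} Fix $a$, and let $D_\omega$ be the open disc of radius $8a$ about $a+i\omega$. Suppose that $D_\omega$ contains no singularity of $\cB(e^{-\zeta})$ and that the average of $F$ over $D_\omega$ is at most $1$. Then $F$ is subharmonic on $D_\omega$, and the mean value inequality on discs of radius $4a$ shows that $(a,\omega)$ is quiet.

Each point of the plane lies in at most $16aP_a/(2\pi)+1\le42p$ of the discs $D_\omega$ with $\omega\in(2\pi/P_a)\mathbb Z$. There are at most $d$ singularities per period, so at most $42pd$ frequencies fail the first condition.

For the second condition, $F$ vanishes on $\operatorname{Re}\zeta\ge0$. On the line $\operatorname{Re}\zeta=-x<0$ it equals $\ln|\cB(e^{-\zeta})|$, and by Jensen's formula its mean over a period is at most $d\cdot x$. The integral of $F$ over one period of $\{\operatorname{Re}\zeta>-7a\}$ is thus at most $49\pi a^2d$. Each disc lies in this half-plane and has area $64\pi a^2$. So the averages over the $P_a$ discs sum to at most $42pd$, and at most $42pd$ frequencies fail the second condition.

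Summing over the rates, at most $4\cdot84pd\cdot p^2/10\le s$ atoms belong to pairs that are not quiet.

\emph{Pairs outside $\cD_N$ are quiet.} Suppose that $\beta+100da<|\omega|\le\pi$, so $a\le\pi/100$. Let $z=e^{-\zeta}$ with $|\zeta-a-i\omega|\le4a$. We may assume $|z|\ge1$, and we have $|z|-1\le4a$ and $|z|^2-1\le7a$. For $\lambda_i\ne0$, the argument of $\lambda_iz$ is at distance at least $96da$ from $2\pi\mathbb Z$. Hence $|1-\lambda_iz|\ge96da/\pi\ge30da$, and this also holds for $\lambda_i=0$. Moreover, $1-|\lambda_i|\le|1-\lambda_iz|+4a\le2|1-\lambda_iz|$. It follows that
\[
\Big|\frac{z-\bar\lambda_i}{1-\lambda_iz}\Big|^2
=1+\frac{(|z|^2-1)(1-|\lambda_i|^2)}{|1-\lambda_iz|^2}
\le1+\frac{28a}{30da}\le1+\frac1d ,
\]
so $F(\zeta)\le1/2$.

Let $c_\star$ equal $\Phi_0g_\star$ on the pairs that are not quiet, and zero elsewhere. It has at most $s$ nonzero entries, all in $\cD_N$, and they are bounded by $\|\Phi_0\|\sqrt{11}<4$. By \eqref{eq:trunc} and \eqref{eq:quiet},
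\[
\|\Phi_0g_\star-c_\star\|=O(p\sqrt N\,2^{-p})\le T^{-10}.
\]
Finally, \eqref{eq:frame} and \eqref{eq:tail} give $\|\Phi_0^\top\Phi_0g_\star-g_\star\|\le4\cdot2^{-p}+\sqrt{50d/N}$. These two bounds imply \eqref{eq:sparse}.

\paragraph{Step 3: Distillation error and resources.}
The $t$-th power of the transition matrix in \eqref{eq:rec} has absolute row sums at most $(t+1)^p$. With clipped observations, the states, the output scale and the amplification of rounding errors are therefore all $T^{O(p)}$. So $O(p^2)$ bits per number keep the output's rounding error below $2^{-p}$.

Suppose that no observation is clipped. By \eqref{eq:trunc}, a warmed-up recurrence computes $(\phi*v)_t$ to within $2T\cdot2^{-p}\le T^{-38}$. There are at most $T^2$ atoms, each with output at most $T^2$ and coefficient at most $4$. Hence each $b_\phi$ and each prediction is within $T^{-10}$ of its value under exact convolution.

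One atom takes $O(p^3)$ bits. The algorithm holds the deployed predictor, the vector $c$, the kept entries and one batch. This takes $O((k+m)p^3)=O(dp^6+M/p)\le M$ bits. The inner products $\langle\phi,g\rangle$ of a batch involve no data, and one sweep over the $\Lambda$ lags computes them all. A slot thus costs $\tO(M)$ time per step. The deployed LDS has at most $2(p+1)k=\tO(d)$ real states.

\paragraph{Step 4: Concentration on every interval.}
Fix a resolution with $n\le T$. Let $g_\Lambda$ and $\Sigma_\Lambda$ be the restrictions of $g_\star$ and $\Sigma$ to lags at most $\Lambda$. Put $r_t=y_t-(g_\Lambda*v)_t$ and $V_t=(v_{t-1},\dots,v_{t-\Lambda})$. For an interval $I$ of length $n$, let $\widehat\Sigma_I=\frac1n\sum_{t\in I}V_tV_t^\top$.

Let $\mathcal E$ be the event that $|u_t|,|y_t|,|y_t^\star|\le T$ for $1\le t\le T$, and that
\begin{align}
\Big|\frac1n\sum_{t\in I}r_t\,(\phi*v)_t-\langle\phi,\Sigma(g_\star-g_\Lambda)\rangle\Big|&\le N^{-1/2},\label{eq:c1}\\
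\|\widehat\Sigma_I-\Sigma_\Lambda\|&\le1/100\label{eq:c2}
\end{align}
for all such resolutions, all $I$ starting in $[1,T]$ and all $\phi\in\cD_N$. We show that $\Pr(\mathcal E^c)\le T^{-10}$. We use a consequence of the Hanson--Wright inequality: a centered Gaussian quadratic form exceeds $O(p)$ standard deviations with probability at most $2e^{-p}\le2T^{-57}$.

The form in \eqref{eq:c1} is centered by \eqref{eq:normal}. For centered jointly Gaussian vectors $X,Y$, Isserlis' formula gives
\[
\operatorname{Var}\langle X,Y\rangle\le2\,\|\operatorname{Cov}X\|\operatorname{tr}\operatorname{Cov}Y .
\]
Truncating a Fourier series at $\Lambda$ multiplies its supremum norm by $O(\ln\Lambda)$, so $X=(r_t)_{t\in I}$ has $\|\operatorname{Cov}X\|=O(p^2)$. For $Y=((\phi*v)_t)_{t\in I}$ we have $\operatorname{tr}\operatorname{Cov}Y=O(n)$. The deviation is therefore $O(p^2/\sqrt n)\le N^{-1/2}$.

For \eqref{eq:c2}, let $\tilde v$ equal $v$ on the samples used by $\widehat\Sigma_I$ and zero elsewhere. Define $\widetilde V_t$ from $\tilde v$, and let $\widetilde\Sigma=\frac1n\sum_{t\in\mathbb Z}\widetilde V_t\widetilde V_t^\top$. This matrix is block Toeplitz. So $\|\widetilde\Sigma-\E\widetilde\Sigma\|$ is at most the supremum norm of its symbol, a $2\times2$ trigonometric polynomial of degree less than $\Lambda$.

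At a fixed frequency, each entry of the symbol is a centered quadratic form in $v$ with $O(n\Lambda)$ coefficients of modulus at most $1/n$. By \eqref{eq:cond}, its standard deviation is $O(\sqrt{\Lambda/n})=O(p^{-2})$. By Bernstein's inequality, the supremum is at most twice the maximum over a grid of $O(\Lambda)$ frequencies. Thus $\|\widetilde\Sigma-\E\widetilde\Sigma\|=O(1/p)$.

The difference $\widetilde\Sigma-\widehat\Sigma_I$ is the sum of two positive semidefinite boundary terms. Each has norm at most $\frac1n\sup_\omega\|\sum_{t\in I'}v_te^{i\omega t}\|^2$, where $I'$ consists of the first or last $\Lambda$ samples used. At each $\omega$ this sum is Gaussian with variance $O(\Lambda)$. The same grid bounds each boundary term by $O(p\Lambda/n)$, both in expectation and with probability $1-O(\Lambda e^{-p})$. Since $\E\widehat\Sigma_I=\Sigma_\Lambda$, we obtain \eqref{eq:c2}. A union bound over $O(T^4)$ events proves the claim.

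\paragraph{Step 5: Each round contracts the error.}
Fix data in $\mathcal E$. All expectations in this step are over the offsets, so the dependence between $g$ and later data plays no role.

Let $I(\phi)$ be the interval on which $\phi$ is measured in a given round. Substitute $y_t-(g*v)_t=r_t+((g_\Lambda-g)*v)_t$ into the definition of $b_\phi$. By \eqref{eq:c1} and Step 3,
\begin{equation}\label{eq:b}
b=\Phi g_\star+\Phi\big(I-\tfrac14\Sigma\big)(g-g_\star)+e+\tfrac14e',
\end{equation}
where $\|e\|_\infty\le N^{-1/2}$ and $e'_\phi=\langle\phi,(\widehat\Sigma_{I(\phi)}-\Sigma_\Lambda)(g_\Lambda-g)\rangle$.

Given $g$, the new offset makes each $I(\phi)$ uniform over the round's intervals $I_0,\dots,I_{J-1}$. Also $\|g_\Lambda-g\|\le\|g_\star-g\|$, because $g$ vanishes beyond lag $\Lambda$. By \eqref{eq:c2},
\begin{equation}\label{eq:offset}
\E\big[\|e'\|^2\mid g\big]=\frac1J\sum_{i=0}^{J-1}\big\|\Phi(\widehat\Sigma_{I_i}-\Sigma_\Lambda)(g_\Lambda-g)\big\|^2
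\le10^{-4}\|\Phi\|^2\|g-g_\star\|^2 .
\end{equation}

Let $U$ be the set of kept coordinates, $U'=U\cup\operatorname{supp}c_\star$, and $c^+$ the new coefficient vector. The set $U'\setminus U$ has at most $s$ elements. If it is nonempty, then $U\setminus\operatorname{supp}c_\star$ has at least $k-s=1024s$ elements. On these $b=b-c_\star$, and $|b|$ is at least as large there as anywhere on $U'\setminus U$. Thus $\|b_{U'\setminus U}\|\le\frac1{32}\|(b-c_\star)_{U'}\|$. Clipping does not increase the distance to $c_\star$, so
\begin{equation}\label{eq:prune}
\|c^+-c_\star\|\le\tfrac{33}{32}\,\|(b-c_\star)_{U'}\| .
\end{equation}

Let $\delta=(\E\|g-g_\star\|^2)^{1/2}$, and let $\delta^+$ be the same quantity for $\Phi^\top c^+$. By \eqref{eq:cond}, $\|I-\Sigma/4\|\le15/16$. Combining \eqref{eq:sparse} and \eqref{eq:b}--\eqref{eq:prune} by Minkowski's inequality,
\[
\delta^+\le\tfrac{33}{32}\|\Phi\|^2\big(\tfrac{15}{16}+\tfrac1{400}\big)\delta+O\big(\sqrt{s/N}\big)
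\le0.98\,\delta+O\big(\sqrt{s/N}\big).
\]
Initially $\delta\le4$, and $0.98^p\le1/T$. The filter $g_N$ obtained after $p$ rounds therefore satisfies
\begin{equation}\label{eq:epoch}
\E\|g_N-g_\star\|^2=O(s/N).
\end{equation}

\paragraph{Step 6: Sum over epochs.}
Epoch $N$ lasts $T_N=pJ(\Lambda+n)+\Lambda$ steps. By \eqref{eq:size},
\[
\beta N^2/M\le T_N\le\tO\big(N(1+\beta N/M)\big).
\]
The first epoch contributes $\tO(1)$ to the regret. If epoch $N$ is completed, then $g_N$ is used for at most $T_{2N}$ steps. Write $g_N-g_\star=(g_N-g_\Lambda)+(g_\Lambda-g_\star)$.

For the first part, cover these steps by intervals of length $n$. On $\mathcal E$, each has $\|\widehat\Sigma_I\|\le5$. By \eqref{eq:epoch}, this part contributes $O(T_{2N}s/N)$ to the regret. The second part is deterministic, and contributes $O(T_{2N}d/N)$ by \eqref{eq:cond} and \eqref{eq:tail}. On $\mathcal E$, clipping does not move a prediction away from $y_t^\star$.

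A completed epoch has $\beta N^2/M\le T$, so $\beta N/M\le\sqrt{\beta T/M}$. The use of $g_N$ thus costs $\tO(d+d\sqrt{\beta T/M})$, and there are $O(\ln T)$ epochs. Since $|\hat y_t|\le T$ and $\E(y_t^\star)^4=O(1)$, the event $\mathcal E^c$ contributes $O(1)$, as do the errors of Step 3. \hfill$\square$

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

We hide $\lfloor d/2\rfloor$ weak resonators among many candidate frequencies. Each block of the trajectory can be simulated from one noisy observation of the hidden set, and the learner's states between blocks form a short communication protocol. That protocol cannot locate the set, so the learner gains almost nothing over predicting zero. The Kalman predictor gains much more.

\paragraph{Step 1: The hard systems.}
Put
\[
\ell=\ln T,\quad N=\big\lceil\ell^{18}\sqrt{TM/\beta}\big\rceil,\quad K=\lfloor\beta N/4\rfloor,\quad r=\lfloor d/2\rfloor,\quad\eta=\ell^{-2},\quad\rho=1-1/N .
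\]
The assumptions on $d$ and $M$ give
\begin{equation}\label{eq:params}
K<N\le T,\qquad r/K\le\ell^{-18},\qquad TM/(NK)\le8\ell^{-36}.
\end{equation}
For $1\le j\le K$, let $\theta_j=\pi j/N\le\beta$ and
\[
h_j(\tau)=\frac\eta N\,\rho^{\tau-1}\cos\big(\theta_j(\tau-1)\big),\qquad
H_j(\omega)=\sum_{\tau\ge1}h_j(\tau)e^{i\omega\tau}.
\]
This is the impulse response of a two-state system with eigenvalues $\rho e^{\pm i\theta_j}$.

On any $2N$ consecutive lags, the $K$ cosines are orthogonal with squared norm $N$. Split the lags into such runs and use $1/4\le\rho^N\le1/e$. For every $c\in\mathbb C^K$ this gives
\begin{equation}\label{eq:riesz}
\frac{2^{-8}\eta^2}N\|c\|^2\le\Big\|\sum_jc_jh_j\Big\|^2\le\frac{2\eta^2}N\|c\|^2,\qquad
\Big\|\sum_jc_jh_j\Big\|_1\le2\eta\|c\| .
\end{equation}
The last bound implies $\sum_j|H_j(\omega)|^2\le4\eta^2$. Write $\int$ for the average over $\omega$. Since $|1-\rho e^{i\varphi}|\ge\max\{1/N,|\varphi|/\pi\}$ for $|\varphi|\le\pi$, we also have
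\begin{equation}\label{eq:lone}
\sum_j|H_j(\omega)|=O(\eta\ell)\le1,\qquad\int|H_j|=O(\eta\ell/N).
\end{equation}

Let $V$ be a uniformly random $r$-subset of $\{1,\dots,K\}$, and set $h_V=\sum_{j\in V}h_j$ and $H_V=\sum_{j\in V}H_j$. Consider $y=h_V*\gamma+w$. The driving sequence $\gamma$ is the input $u$ in the case $E=0$, and a scalar process noise in the case $B=0$. By \eqref{eq:lone}, these systems lie in $\cS(d,\beta)$ and $\cS(d,\pi)$ respectively. In both cases we give the learner all of $u$ and $\gamma$ for free.

\paragraph{Step 2: The Kalman predictor's advantage.}
Define the \emph{advantage} of a predictor as $\sum_t\E[y_t^2-(y_t-\hat y_t)^2]$. Regret is the Kalman predictor's advantage minus the learner's. We show that, for every $V$, the former is
\begin{equation}\label{eq:adv}
\Omega\big(\ell^{-10}\,rT/N\big).
\end{equation}
If $E=0$, it equals $T\|h_V\|^2\ge2^{-8}\eta^2rT/N$, which suffices.

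If $B=0$, then $y$ has spectral density $f=1+|H_V|^2\in[1,2]$. Let $\bar f=\int f$ and $\Delta=\int(f-\bar f)^2$. The second derivative of $\ln$ is at most $-1/4$ on $[1,2]$, so $\int\ln f\le\ln\bar f-\Delta/8$. By the Kolmogorov--Szeg\H{o} formula, the optimal one-step error is $\exp\int\ln f$. The advantage per step is therefore at least $\bar f(1-e^{-\Delta/8})\ge\Delta/16$.

H\"older's inequality, \eqref{eq:riesz} and \eqref{eq:lone} give
\[
\int|H_V|^4\ge\frac{(\int|H_V|^2)^3}{(\int|H_V|)^2}=\Omega\Big(\frac{r\eta^4}{N\ell^2}\Big).
\]
By \eqref{eq:params}, $(\int|H_V|^2)^2\le4r^2\eta^4/N^2$ is of smaller order. So $\Delta=\Omega(\ell^{-10}r/N)$, which proves \eqref{eq:adv}.

\paragraph{Step 3: Reduction to independent coordinates.}
Split time into $\lceil T/N\rceil$ blocks of length $N$, of which the last may be only partly observed. Let $S_i\in\R^{N\times K}$ have as its $j$-th column the restriction of $h_j*\gamma$ to block $i$. Given $\gamma$ and $V$, the output blocks are independent with laws $\mathcal N(S_i\mathbf 1_V,I)$.

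The matrix $\E S_iS_i^\top$ is Toeplitz with symbol $\sum_j|H_j|^2\le4\eta^2$. The matrix $\E S_i^\top S_i$ is $N$ times the Gram matrix of the $h_j$, so it has norm at most $2\eta^2$. A centered Gaussian $N\times K$ matrix $S$ with $\|\E SS^\top\|,\|\E S^\top S\|\le\sigma^2$ satisfies \cite[Theorem~4.1.1]{tropp}
\[
\Pr(\|S\|\ge\mu)\le(N+K)e^{-\mu^2/(2\sigma^2)} .
\]
Take $\mu=10\eta\sqrt\ell=10\ell^{-3/2}$. The event $\mathcal G$ that $\|S_i\|\le\mu$ for all $i$ depends only on $\gamma$ and has probability at least $1-T^{-10}$.

On $\mathcal G$, we may generate output block $i$ as
\begin{equation}\label{eq:sim}
\mu^{-1}S_iX_i+\big(I-\mu^{-2}S_iS_i^\top\big)^{1/2}W_i,\qquad
X_i\sim\mathcal N(\mu\mathbf 1_V,I_K),\quad W_i\sim\mathcal N(0,I_N),
\end{equation}
with all $X_i,W_i$ independent given $V$. This has exactly the required law.

Call $u$, $\gamma$, the $W_i$ and the learner's seed the \emph{side information}. It is independent of $V$ and the $X_i$. Once it is fixed, the learner becomes a deterministic protocol: player $i$ holds $X_i$, runs the learner through block $i$, and announces the resulting $M$-bit state.

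\paragraph{Step 4: A short protocol misses most coordinates.}

\begin{lemma}[cf.\ \cite{shamir,braverman}]\label{lem:hide}
Let $0<\mu\le1/5$. Suppose that $n$ players hold independent vectors $X_i\in\R^K$ and speak in a fixed order, possibly several times each. Each message is a function of the speaker's vector and the earlier messages. Suppose that the transcript $\Pi$ takes at most $2^R$ values. Let $Q_0$ be its law when every $X_i\sim\mathcal N(0,I)$, and $Q_j$ its law when every $X_i\sim\mathcal N(\mu\mathbf 1_{\{j\}},I)$. Then
\[
\frac1K\sum_{j=1}^K\TV(Q_0,Q_j)\le\sqrt{R/K}+n\,e^{-1/(100\mu^2)} .
\]
\end{lemma}

\noindent\emph{Proof.}
All expectations refer to the law with mean zero. Let $Z(x)=e^{\mu x-\mu^2/2}$ be the likelihood ratio of one coordinate. If $|Z(x)-1|>1/4$, then $|x|\ge1/(5\mu)$. Clip $Z-1$ to $[-1/4,1/4]$, subtract the mean of the result, and add $1$. This gives a likelihood ratio $\widetilde Z$ with values in $[1/2,3/2]$. By Cauchy--Schwarz,
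\[
\tfrac12\E|Z-\widetilde Z|\le\big(e^{\mu^2}-1\big)^{1/2}\big(2e^{-1/(50\mu^2)}\big)^{1/2}\le e^{-1/(100\mu^2)} .
\]
Let $\widetilde Q_j$ be the transcript law when $\widetilde Z$ replaces $Z$. Then $\TV(Q_j,\widetilde Q_j)\le ne^{-1/(100\mu^2)}$.

The inputs that produce a given transcript form a product set. Hence $\widetilde Q_j/Q_0=\prod_iz_{ij}$, where $z_{ij}=\E[\widetilde Z(X_{ij})\mid\Pi]\in[1/2,3/2]$ and $\E z_{ij}=1$. Using $z-1-\ln z\le(z-1)^2$ for $z\ge1/2$,
\[
\mathrm{KL}(Q_0\|\widetilde Q_j)=\sum_i\E[z_{ij}-1-\ln z_{ij}]\le\sum_i\E(z_{ij}-1)^2 .
\]
The range of $\widetilde Z$ has length at most $1$. So $|z_{ij}-1|$ is at most the total variation distance between the law of $X_{ij}$ given $\Pi$ and its unconditional law. Pinsker's inequality gives $\E(z_{ij}-1)^2\le\frac12I(X_{ij};\Pi)$.

The $X_{ij}$ are independent, so $\sum_{i,j}I(X_{ij};\Pi)\le H(\Pi)\le R\ln2$. Thus $\sum_j\mathrm{KL}(Q_0\|\widetilde Q_j)\le R$. Pinsker's and Jensen's inequalities complete the proof. \hfill$\square$

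\paragraph{Step 5: The learner's advantage.}
Fix side information in $\mathcal G$ and a block $i$. Let $\Pi$ be the transcript of the earlier blocks, which has at most $TM/N$ bits. Define $\pi_j=\Pr(j\in V\mid\Pi,X_i)$. We choose versions with $\pi_j\in[0,1]$ and $\sum_j\pi_j=r$ at every value of $(\Pi,X_i)$. If $U$ is a uniformly random element of $V$, then
\begin{equation}\label{eq:post}
\E\|\pi\|^2=\E\sum_{j\in V}\pi_j=r\,\E\pi_U .
\end{equation}

Condition on $V'=V\setminus\{U\}$. Then $U$ is uniform on the complement of $V'$, which has at least $K/2$ elements. Let $\E_0$ refer to the means $\mu\mathbf 1_{V'}$ and $\E_j$ to the means $\mu\mathbf 1_{V'\cup\{j\}}$. Let $Q_0,Q_j$ be the corresponding laws of $\Pi$.

Under either law $X_i$ is independent of $\Pi$, and its likelihood ratio has second moment $e^{\mu^2}\le4$. Change the law of $X_i$ by Cauchy--Schwarz, use $\pi_j^2\le\pi_j$, and then change the law of $\Pi$. This gives
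\[
\E_j\pi_j\le2\big(\E_0\pi_j+\TV(Q_0,Q_j)\big)^{1/2}.
\]
Now average over $j\notin V'$. The average of $\E_0\pi_j$ is at most $2r/K$. After subtracting the known mean $\mu\mathbf 1_{V'}$, Lemma~\ref{lem:hide} bounds the average of $\TV(Q_0,Q_j)$ by $2\sqrt{TM/(NK)}+1/T$. By \eqref{eq:params} and Jensen's inequality, $\E\pi_U=O(\ell^{-9})$.

We may assume that the predictions are square integrable, since otherwise the regret is infinite. Put $\bar y=h_V*\gamma$. Since $w_t$ is independent of $\hat y_t$, the learner's advantage is $\sum_t\E[2\hat y_t\bar y_t-\hat y_t^2]$.

By \eqref{eq:sim}, the predictions in block $i$ are functions of $(\Pi,X_i)$. Given $(\Pi,X_i)$, the mean of $\bar y$ on that block is $S_i\pi$. The block therefore contributes at most
\[
\E\|S_i\pi\|^2\le\mu^2r\,\E\pi_U=O(\ell^{-12}r).
\]
Outside $\mathcal G$, use $2\hat y_t\bar y_t-\hat y_t^2\le\bar y_t^2$ and $\E\bar y_t^4\le3$. This contributes $O(T^{-4})$ in total. Averaged over $V$, the learner's advantage is thus $O(\ell^{-12}rT/N)$.

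\paragraph{Step 6: Compare.}
Subtracting this from \eqref{eq:adv}, some $V$ has
\[
\Reg_T=\Omega\big(\ell^{-10}rT/N\big)=\Omega\big(\ell^{-28}d\sqrt{\beta T/M}\big).
\]
\hfill$\square$

\section{Proof of Theorem~\ref{thm:pass}}\label{app:pass}

\paragraph{Step 1: Upper bound.}
Step 5 of Appendix~\ref{app:up} conditions on the data, so it remains valid when slots reuse samples. A slot takes at most $2n$ steps, and one pass holds $\lfloor T/(2n)\rfloor$ slots.

Run the rounds of a single epoch, at the largest power of two $N$ for which $pJ\le q\lfloor T/(2n)\rfloor$. The value $N=1$ qualifies. Since $2N$ does not, \eqref{eq:size} gives
\[
N=\tOm\big(\min\{T,\sqrt{qTM/\beta}\}\big).
\]
Output the recurrences of $\operatorname{supp}c$ with readout $c$. By \eqref{eq:trunc}, the impulse response of this LDS is within $T^{-10}$ of $g_N$. By \eqref{eq:cond} and \eqref{eq:epoch}, the risk on $\mathcal E$ is $\tO(d/N)$. The clipped coefficients give $\|g_N\|^2=O(T^2)$ always, so $\mathcal E^c$ contributes $O(T^{-8})$.

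\paragraph{Step 2: Lower bound.}
Use the family of Appendix~\ref{app:low} with $E=0$, and with $qM$ in place of $M$ in the definition of $N$. Then \eqref{eq:params} holds with the same substitution. On $\mathcal G$, the trainer is a protocol in which each player speaks $q$ times. Its transcript has at most $2qTM/N$ bits.

Let $\pi_j$ be the probability that $j\in V$ given the side information and the full transcript. As in Step 5, identity \eqref{eq:post} holds, and now $\E_j\pi_j\le\E_0\pi_j+\TV(Q_0,Q_j)$. Lemma~\ref{lem:hide} and $\Pr(\mathcal G^c)\le T^{-10}$ give $\E\|\pi\|^2=O(\ell^{-18}r)$.

The input channel of $g_\star$ is $h_V$, and its posterior mean is $\sum_j\pi_jh_j$. By \eqref{eq:cond} and \eqref{eq:riesz}, the risk averaged over $V$ is at least
\[
\frac14\Big(\E\|h_V\|^2-\E\Big\|\sum_j\pi_jh_j\Big\|^2\Big)
\ge\frac{\eta^2r}{4N}\big(2^{-8}-O(\ell^{-18})\big)
=\tOm\Big(d\sqrt{\frac{\beta}{qTM}}\Big).
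\]
\hfill$\square$

\end{document}
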